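\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\ELlhs}{\ensuremath{\mathcal{EL}_{\mathsf{lhs}}}}
\newcommand{\ELIlhs}{\ensuremath{\mathcal{ELI}_{\mathsf{lhs}}}}
\newcommand{\op}{\mathsf{open}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\has}{\mathsf{has}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\chain}{\mathsf{chain}}
\newcommand{\slot}[1]{\langle #1\rangle}

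\title{Exact Learning of Function-Free Horn Theories\\ and OWL 2 RL Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of learning function-free first-order Horn theories with membership and equivalence queries depends on the number $k$ of variables per rule. The known bounds, which go back to Khardon (1999), contain a factor $k^{O(k)}$, and it has been open whether a polynomial dependence is possible. For predicates of bounded arity we prove three main results: (1)~queries of total size $2^{O(k)}$ times a polynomial suffice; (2)~no algorithm achieves $2^{o(k)}$ times a polynomial, and polynomial query learnability fails even over a fixed signature of three binary predicates; and (3)~if there are pseudorandom functions in $\mathrm{NC}^1$, then OWL~2~RL ontologies cannot be learned or even predicted in polynomial time, whatever efficiently evaluable hypotheses are used. Results (1) and (2) are unconditional and hold both for learning from entailments and for learning from interpretations.
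\end{abstract}

\section{Introduction}

Horn rules are the common core of logic programming, of the database language Datalog, and of the profile OWL~2~RL of the web ontology language. Writing a correct and complete set of rules usually takes two parties, one who knows the domain and one who knows the formalism. The model of exact learning \citep{Ang88} makes their dialogue precise. A learner tries to identify a target theory $\T$. It may ask whether $\T$ entails a given rule (a \emph{membership query}) and whether a hypothesis is equivalent to $\T$ (an \emph{equivalence query}). A negative answer to an equivalence query comes with a counterexample.

Propositional Horn theories can be learned in this way in polynomial time \citep{AFP92,FP93}, and much work has gone into lifting this result to first-order logic. \citet{Kha99} gave algorithms for function-free Horn theories, and \citet{AK02} for closed Horn expressions, which may contain function symbols. In the function-free case and for predicates of bounded arity, their bounds are polynomial except for a factor $k^{O(k)}$, where $k$ is the number of variables per rule. The known lower bounds are polynomial in $k$, and Khardon singled this out as the main gap in his analysis. \citet{KLOW18} obtained a polynomial bound for the description logic \ELlhs, whose rules have directed trees as bodies. They recorded the general question as open, and asked in particular about the extension \ELIlhs{} with inverse roles, which lies at the core of OWL~2~RL.

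In this paper we answer the general question. Fix a bound $a\geq 2$ on the arity of predicates. We measure the total size of all queries, and write $n$ for the size of the largest counterexample received.
\begin{enumerate}
\item[(a)] Function-free Horn theories can be learned with queries of total size $2^{O(k)}(|\T|+n)^{O(1)}$.
\item[(b)] They cannot be learned with queries of total size $2^{o(k)}(|\T|+n)^{O(1)}$. This holds even if the target is an \ELIlhs{} ontology with one role name, while queries and hypotheses may use arbitrary rules over its signature.
\item[(c)] Datalog programs over a fixed signature of three binary predicates are not polynomial query learnable.
\item[(d)] If there are pseudorandom functions in $\mathrm{NC}^1$, then \ELIlhs{} ontologies cannot be predicted in polynomial time from random examples and membership queries.
\end{enumerate}
Thus the optimal dependence on the number of variables is $2^{\Theta(k)}$. The targets in (b) and (c) are closed Horn expressions, so a polynomial dependence is impossible for that class too. Result (d) shows that a more liberal hypothesis language does not restore efficient learning, although reasoning in \ELIlhs{} takes only polynomial time. We point out that (a) bounds the queries and not the computation between them. Also, measured in $|\T|$ alone, our lower bounds are superpolynomial; we do not claim that they are exponential.

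Section~\ref{sec:prelim} contains preliminaries. In Section~\ref{sec:upper} we prove (a). Earlier algorithms distinguish all $k^{O(k)}$ ways in which an example can identify the variables of a rule. We show that it is enough to know which variables are identified with those of the head.

In Section~\ref{sec:lower} we prove (b) and (c). The difficulty is that a Horn theory has no hidden predicates or elements: the learner can ask for every fact that follows from a given input. We use recursion to hide \emph{which rule} derives a fact. Whenever a secret rule has a non-negligible chance of applying to a query, public rules split the query into pieces on which all our targets agree, and derive the same conclusion from these pieces. In Section~\ref{sec:crypto} we extend this construction to obtain (d). Section~\ref{sec:related} discusses related work and Section~\ref{sec:concl} lists open problems. One proof is deferred to an appendix.

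\section{Preliminaries}\label{sec:prelim}

We write $[m]$ for $\{1,\dots,m\}$. Logarithms are binary.

\subsection{Horn Theories}

A \emph{signature} $\Sigma$ is a finite non-empty set of predicates. A \emph{rule} is a universally quantified implication $B\to f$ whose \emph{body} $B$ is a finite set of atoms and whose \emph{head} $f$ is an atom. There are no function symbols, constants or equality. A \emph{theory} $\T$ is a finite set of rules.\footnote{Clauses with an empty head cause no difficulty; see the remarks after Theorems~\ref{thm:upper} and~\ref{thm:lower}.} It is a \emph{Datalog program} if every head variable occurs in the body of its rule. The size $|\T|$ is the length of $\T$, where every symbol counts one. By $\var(\T)$ we denote the least $k\geq1$ such that every rule of $\T$ has at most $k$ variables.

An \emph{interpretation} $\I$ consists of a finite non-empty domain $\Delta^\I$ and a set of facts over $\Delta^\I$, which we also denote by $\I$. Its size is the number of its elements and facts. A \emph{match} of $B\to f$ in $\I$ is a map $\pi$ from the variables to $\Delta^\I$ with $\pi(B)\subseteq\I$. It is \emph{violating} if $\pi(f)\notin\I$. We call $\I$ a \emph{model} of $\T$, in symbols $\I\models\T$, if no rule of $\T$ has a violating match in $\I$. Entailment and equivalence are defined as usual; for rules it makes no difference that interpretations are finite. The following facts are immediate from the definitions.

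\begin{lemma}\label{lem:basic}
Let $\T$ be a theory.
\begin{enumerate}
\item If $\J\models\T$ and $\pi:\Delta\to\Delta^\J$, then the \emph{preimage} of $\J$, which has domain $\Delta$ and contains the facts $f$ with $\pi(f)\in\J$, is a model of $\T$. In particular, induced subinterpretations of models are models.
\item The models of $\T$ with a given domain are closed under intersection, and they include the interpretation that contains all facts.
\item If $\I\not\models\T$, then some induced subinterpretation of $\I$ with at most $\var(\T)$ elements is not a model of $\T$.
\end{enumerate}
\end{lemma}

By Point~2 there is a least model $\T(\I)$ of $\T$ that has domain $\Delta^\I$ and contains $\I$. For a fact $f$ over $\Delta^\I$, we write $\I\to f$ for the rule obtained by reading the elements of $\I$ as variables. We regard its matches as homomorphisms defined on all of $\Delta^\I$. By Point~1,
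\[
\T\models\I\to f \quad\text{if, and only if,}\quad f\in\T(\I).
\]
The \emph{product} $\I\times\J$ has domain $\Delta^\I\times\Delta^\J$ and contains the facts whose two projections are in $\I$ and $\J$, respectively.

\subsection{Description Logics}

Unary and binary predicates are also called \emph{concept names} and \emph{role names}. \emph{Concepts} are built by the grammar
\[
C,D ::= \top \mid A \mid C\sqcap D \mid \exists r.C \mid \exists r^-.C .
\]
An element satisfies $\exists r.C$ if it has an $r$-successor that satisfies $C$, and $\exists r^-.C$ if it has an $r$-predecessor that does. If the interpretation is clear, we write $x\in C$ to say that $x$ satisfies $C$. The empty conjunction is $\top$.

An \ELIlhs{} \emph{concept inclusion (CI)} has the form $C\sqsubseteq A$ with $A$ a concept name, and an \ELIlhs{} \emph{ontology} or \emph{TBox} is a finite set of CIs. We identify a CI with the corresponding rule. Its body is a tree, with one variable for the root and one for each existential restriction. Conversely, if the binary facts of $\I$ form an oriented tree and $f$ is unary, then $\I\to f$ is a CI. For a TBox $\T$, one can compute $\T(\I)$ in polynomial time by evaluating concepts bottom-up and adding facts until nothing changes. All TBoxes constructed below can be written in OWL~2~RL.

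\subsection{Exact Learning}

A \emph{learning algorithm} is a deterministic algorithm that is given the signature $\Sigma$ of a target theory $\T$, poses queries, and halts with a theory equivalent to $\T$. There are two standard protocols.
\begin{itemize}
\item In learning \emph{from entailments}, a membership query asks whether $\T$ entails a rule. A counterexample for a hypothesis $\Hy$ is a rule entailed by exactly one of $\T$ and $\Hy$.
\item In learning \emph{from interpretations}, a membership query asks whether an interpretation is a model of $\T$. A counterexample is a model of exactly one of $\T$ and $\Hy$.
\end{itemize}
An equivalence query presents a theory $\Hy$ over $\Sigma$. The oracle answers `yes' if $\Hy\equiv\T$ and returns a counterexample of its choice otherwise.

The \emph{cost} of a run is the sum of the sizes of its queries, where every query counts at least one. An algorithm has \emph{query complexity} $F(|\T|,n,k)$ if at every step the cost so far is at most $F(|\T|,n,k)$, where $k=\var(\T)$ and $n$ is the size of the largest counterexample received so far. As in \citet{KLOW18}, a class of theories is \emph{polynomial query learnable} if $F$ can be chosen to be a polynomial in $|\T|$ and $n$.

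\section{Learning Function-Free Horn Theories}\label{sec:upper}

Let all predicates have arity at most $a$. We first consider learning from interpretations. The propositional algorithm intersects two negative examples to test whether they may violate the same clause. The first-order counterpart of intersection is the product, but a product can be a negative example for an irrelevant reason.

\begin{example}\label{ex:product}
Let $\T=\{A(x)\wedge C(y)\to P(x),\ B(x)\wedge C(y)\to P(x)\}$. Let $\N$ and $\N'$ have domain $\{u,w\}$, where $w$ satisfies all four predicates, and $u$ satisfies only $A$ in $\N$ and only $B$ in $\N'$. Then $\N$ and $\N'$ violate different rules. Still, $\N\times\N'\not\models\T$, because $(u,w)$ and $(w,w)$ induce a copy of $\N$.
\end{example}

We remove such copies by keeping only pairs of elements that play the same part in the two missing facts.

\begin{definition}[Aligned product]
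For a fact $f=P(e_1,\dots,e_m)$ and an element $e$, let $\pos_f(e)$ be the least $i$ with $e=e_i$, and $0$ if there is none. Facts $f=P(e_1,\dots,e_m)$ over $\Delta^\N$ and $f'=P(e'_1,\dots,e'_m)$ over $\Delta^{\N'}$ are \emph{similar} if $\pos_f(e_i)=\pos_{f'}(e'_i)$ for all $i$. In this case, the \emph{aligned product} of $(\N,f)$ and $(\N',f')$ is the subinterpretation of $\N\times\N'$ induced by the pairs $(e,e')$ with $\pos_f(e)=\pos_{f'}(e')$.
\end{definition}

In Example~\ref{ex:product}, the aligned product for $f=f'=P(u)$ consists of $(u,u)$ and $(w,w)$ and is a model of $\T$.

Our algorithm follows the majority vote strategy of \citet{Heg95} and \citet{HPRW96}. Aligned products are used to show that the majority can be expressed by a small theory. The algorithm works in stages $j=1,2,\dots$. In stage $j$ it maintains a set $V$ of candidates, initially the set $V_j$ of all theories over $\Sigma$ with at most $2^j$ rules in the variables $x_1,\dots,x_j$. Set
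\[
\alpha=|\Sigma|\,j^a,\qquad \tau=2^j(a+1)^j,\qquad \varepsilon=\frac{1}{4j^2(\tau+1)^2\alpha^2}.
\]
There are at most $\alpha$ facts over $j$ elements. An interpretation is \emph{small} if it has at most $j^2$ elements. It is \emph{likely} if it is a model of more than $(1-\varepsilon)|V|$ candidates, and \emph{unlikely} if it is a model of fewer than $\varepsilon|V|$. We call $V$ \emph{decided} if every small interpretation is likely or unlikely.

Suppose that $V$ is decided. By Lemma~\ref{lem:basic}, preimages of likely interpretations are likely. The intersection of two small likely interpretations with the same domain is a model of more than $(1-2\varepsilon)|V|$ candidates, so it is not unlikely and hence likely. Therefore every $\N$ with at most $j$ elements is contained in a least likely interpretation $\N^*$ with the same domain. Let
\[
\Hy_\N=\{\N\to f\mid f\in\N^*\setminus\N\}.
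\]
Every likely $\J$ is a model of $\Hy_\N$. Indeed, the preimage of $\J$ under a homomorphism from $\N$ is likely and contains $\N$, and so it contains $\N^*$.

\begin{definition}[Basis]
A \emph{basis} is a set $\B$ of unlikely interpretations, each with a domain $[i]$ where $i\le j$, such that no unlikely interpretation with at most $j$ elements is a model of $\Hy_\B=\bigcup_{\N\in\B}\Hy_\N$. Let $w_i$ be the sum of $|\N^*\setminus\N|$ over all $\N\in\B$ with $i$ elements. A basis is \emph{least} if $(w_j,\dots,w_1)$ is lexicographically minimal.
\end{definition}

A basis exists because no unlikely $\N$ is a model of $\Hy_\N$. An interpretation with at most $j$ elements is a model of $\Hy_\B$ if, and only if, it is likely.

The learning algorithm is Algorithm~\ref{alg}. To \emph{shrink} a counterexample, it goes once through the elements and deletes each one whose deletion leaves a counterexample. This takes one membership query per element. By Lemma~\ref{lem:basic}, the result has at most $\max\{j,\var(\T)\}$ elements.

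\begin{algorithm}[t]
\caption{The learning algorithm for function-free Horn theories}\label{alg}
\begin{algorithmic}[1]
\For{$j=1,2,\dots$}
  \State Set $V=V_j$
  \While{$V\neq\emptyset$}
    \If{some small $\I$ is neither likely nor unlikely}
      \State Ask whether $\I\models\T$
    \Else
      \State Compute a least basis $\B$ and ask whether $\Hy_\B\equiv\T$; if so, \textbf{return} $\Hy_\B$
      \State Shrink the counterexample and call the result $\I$
      \State If $\I$ has more than $j$ elements, start the next stage
    \EndIf
    \State Remove from $V$ all candidates that disagree with $\T$ on $\I$
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection*{Query Bound on the Algorithm}

In the next three lemmas, $V$ is non-empty and decided, and $\B$ is a least basis.

\begin{lemma}\label{lem:least}
Let $\N\in\B$. Then (i) $\N\models\Hy_\M$ for all $\M\in\B\setminus\{\N\}$, and (ii) every proper induced subinterpretation of $\N$ is likely.
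\end{lemma}
\begin{proof}
If (i) or (ii) fails, then a rule of $\Hy_\M$ has a violating match in $\N$, where either $\M\in\B\setminus\{\N\}$ or $\M$ is an unlikely interpretation with fewer elements than $\N$. Let $f\notin\N$ be the image of the head. As $\N^*$ is likely, $f\in\N^*$. For $\N'=\N\cup\{f\}$ we thus have $(\N')^*=\N^*$, and $\Hy_\M\cup\Hy_{\N'}$ entails $\Hy_\N$. Remove $\N$ from $\B$, add $\M$, and add $\N'$ unless $\N'=\N^*$. The result is a basis. For $i=|\Delta^\N|$ the weight $w_i$ has decreased, and the weights with larger index are unchanged. This contradicts the choice of $\B$.
\end{proof}

\begin{lemma}\label{lem:aligned}
Let $\N,\N'\in\B$ be distinct, and let $f\in\N^*\setminus\N$ and $f'\in(\N')^*\setminus\N'$ be similar. Then the aligned product $\J$ of $(\N,f)$ and $(\N',f')$ is likely.
\end{lemma}
\begin{proof}
We first show that $\J\models\Hy_\B$. Suppose that a rule of $\Hy_\M$, $\M\in\B$, has a violating match in $\J$, with components $\pi$ and $\pi'$. One of the components is violating, by symmetry $\pi$. Lemma~\ref{lem:least}(i) gives $\M=\N$. By Lemma~\ref{lem:least}(ii), and since likely interpretations are models of $\Hy_\N$, the map $\pi$ is onto $\Delta^\N$. A surjective endomorphism of a finite interpretation is an automorphism. Hence $\mu=\pi'\circ\pi^{-1}$ is a homomorphism from $\N$ to $\N'$. Every pair $(e,\mu(e))$ belongs to $\Delta^\J$, and so $\mu(f)=f'$. Thus $\mu$ is a violating match of $\N\to f$ in $\N'$, contradicting Lemma~\ref{lem:least}(i).

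Now suppose that $\J$ is unlikely, and let $\J'$ be a minimal unlikely induced subinterpretation. Since $\J'\models\Hy_\B$, it has more than $j$ elements. Deleting any one element gives a likely interpretation. As $(j^2+1)\varepsilon<1$, there is a candidate that is false in $\J'$ and true after each such deletion. This contradicts Point~3 of Lemma~\ref{lem:basic}.
\end{proof}

\begin{lemma}\label{lem:size}
$|\B|\le\tau$.
\end{lemma}
\begin{proof}
Suppose not, and select $\tau+1$ members of $\B$. They give rise to at most $(\tau+1)^2\alpha^2$ aligned products as in Lemma~\ref{lem:aligned}. Since $\bigl(2(\tau+1)+(\tau+1)^2\alpha^2\bigr)\varepsilon<1$, some candidate $\T'\in V$ is true in all these products, and is false in $\N$ and true in $\N^*$ for every selected $\N$.

For each selected $\N$ choose a rule $\rho\in\T'$ and a violating match $\pi$ of $\rho$ in $\N$. The image $f$ of the head lies in $\N^*\setminus\N$. The \emph{type} of $\N$ consists of $\rho$ and the map $x\mapsto\pos_f(\pi(x))$. There are at most $2^j(a+1)^j=\tau$ types. So two selected interpretations $\N,\N'$, with matches $\pi,\pi'$ and missing facts $f,f'$, have the same type. Then $f$ and $f'$ are similar, and $x\mapsto(\pi(x),\pi'(x))$ is a violating match of $\rho$ in their aligned product. This contradicts the choice of $\T'$.
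\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:upper}
For every fixed bound on the arity, function-free Horn theories can be learned from interpretations and from entailments with query complexity $2^{O(k)}(|\T|+n)^{O(1)}$.
\end{theorem}
\begin{proof}
Every update of $V$ in Algorithm~\ref{alg} removes at least $\varepsilon|V|$ candidates. This is clear if $\I$ is neither likely nor unlikely. If $\I$ is a counterexample with at most $j$ elements, then $\Hy_\B$ agrees on $\I$ with more than $(1-\varepsilon)|V|$ candidates, and all of them are removed. Since $|V_j|\le(\alpha2^\alpha+1)^{2^j}$, stage $j$ has $O(\alpha2^j/\varepsilon)$ iterations. By Lemma~\ref{lem:size}, every hypothesis has at most $\tau\alpha$ rules of size $O(\alpha)$. The cost of stage $j$ is therefore $2^{O(j)}(|\Sigma|+n)^{O(1)}$.

Let $j=\max\{k,\lceil\log|\T|\rceil\}$. Up to renaming of variables, $\T\in V_j$. In stage $j$ the target is never removed, and all shrunk counterexamples have at most $j$ elements. So the algorithm returns in this stage at the latest, which gives the bound.

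For entailments we simulate the above algorithm. The interpretation $\T(\I)$ can be computed with at most $|\Sigma||\Delta^\I|^a$ membership queries $\I\to f$, and $\I\models\T$ if, and only if, $\T(\I)=\I$. A counterexample $\I\to f$ is entailed by exactly one of $\T$ and $\Hy$. If it is entailed by $\T$, then $\Hy(\I)$ is a model of $\Hy$ and not of $\T$. Otherwise $\T(\I)$ is a model of $\T$ and not of $\Hy$.
\end{proof}

Clauses with an empty head can be accommodated by treating $\bot$ as a nullary predicate that implies all facts. Rules with $\bot$ in the body are then omitted from the hypotheses presented to the oracle.

\section{Limits of Polynomial Query Learnability}\label{sec:lower}

We show that the factor $2^{O(k)}$ in Theorem~\ref{thm:upper} cannot be improved. Throughout this section $d\ge4$ is a constant, $K=2d^2$, and $q$ is sufficiently large. Asymptotic notation refers to $q\to\infty$, with constants that may depend on $d$. We construct TBoxes of size at most $q^4$, with $O(\log q)$ variables per CI, that cannot be learned at cost $q^{d-1}$.

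A \emph{word} is a tuple $v\in[q]^d$. A \emph{cell} is a pair $(i,y)\in[d]\times[q]$, with \emph{position} $i$ and \emph{letter} $y$. We set $U_v=\{(i,v_i)\mid i\in[d]\}$ and, for a set $W$ of words, $U_W=\bigcup_{v\in W}U_v$. A set of cells is \emph{wide} if it has more than $K$ members. For each cell $c$ we use a concept name $E_c$, read as `$c$ is excluded'. For an element $x$ and a set $U$ of cells, let
\[
\op(x)=\{c\mid x\notin E_c\},\qquad O[U]=\bigsqcap_{c\notin U}E_c .
\]
Thus $x\in O[U]$ if, and only if, $\op(x)\subseteq U$.

To see the idea, consider first a target that consists of CIs $O[\sigma_i]\sqsubseteq P$, for a few secret random sets $\sigma_i$ such that every $U_v$ is contained in one of them. Asking about an element with $\op(x)=U_v$ is useless since the answer is always `yes'. Asking about an element for which $\op(x)$ is wide is useless since the answer is almost always `no'. But the learner gains information from elements in between, such as those with $\op(x)=U_v\cup U_{v'}$. We close this gap by requiring $x$ to have certain neighbours, called slots. Public CIs distribute the open cells of $x$ over the slots so that each slot is left with at most one word. Then $P$ is derived at the slots and passed back to $x$, whatever the secret is.

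\subsection{The Target TBoxes}

The cells are distributed by perfect hash families \citep{FK84}. Let $p=\lfloor q^{1/K}\rfloor$.

\begin{lemma}\label{lem:hash}
There are a set $G_1$ of at most $2K^2+1$ functions $[q]\to[p]$ and a set $G_2$ of at most $\lceil K\log q\rceil+1$ functions $[p]\to[2K^2]$ such that every set of at most $K$ elements of the respective domain is mapped injectively by some member.
\end{lemma}
\begin{proof}
Each domain has at most $q^K$ subsets of size $K$. A random function into $[m]$ fails to be injective on one such subset with probability at most $K^2/m$. This is at most $q^{-1/(2K)}$ for $m=p$, and it is $1/2$ for $m=2K^2$. By the union bound, random families of the stated sizes each have the required property with probability at least $1/2$.
\end{proof}

A \emph{box} is a triple $b=(g,h,z)$ with $g\in G_1$, $h\in G_2$, and $z$ a $d$-tuple of values of $h\circ g$. There are $O(\log q)$ boxes. For a box $b$, a position $i$, and $Y\subseteq[p]$, let
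\[
U_b=\{(i,y)\mid h(g(y))=z_i\},\qquad
U_{g,Y}=\{(i,y)\mid g(y)\in Y\},\qquad
D_{b,i}=\bigsqcap_{y:\,(i,y)\in U_b}E_{(i,y)} .
\]
We use one role name $r$ and, besides the $E_c$, concept names $P$, $R$, and $S_b$ for each box $b$. An element $x'$ is a \emph{$b$-slot} of $x$ if $x'\in O[U_b]$ and there are $r$-edges
\[
x\to e\to e'\leftarrow e''\leftarrow x'\qquad\text{with } e\in S_b .
\]
These elements need not be distinct, so $x$ can be its own slot. The concept
\[
\slot{b}C=\exists r.\bigl(S_b\sqcap\exists r.\exists r^-.\exists r^-.(O[U_b]\sqcap C)\bigr)
\]
says that there is a $b$-slot that satisfies $C$. The public TBox $\T_0$ consists of the CIs
\begin{align}
R\sqcap\exists r^-.D_{b,i}&\sqsubseteq S_b, \label{ci:spare}\\
O[U_b]\sqcap\exists r.\exists r.\exists r^-.(S_b\sqcap\exists r^-.E_c)&\sqsubseteq E_c, \label{ci:inherit}\\
O[U_{g,Y}]\sqcap\bigsqcap_{z}\slot{(g,h,z)}P&\sqsubseteq P, \label{ci:cover}
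\end{align}
for all boxes $b$, positions $i$, cells $c$, functions $g\in G_1$ and $h\in G_2$, and sets $Y\subseteq[p]$ with $|Y|=K$. There are at most $p^K\le q$ such sets $Y$. CI~\eqref{ci:inherit} says that a slot of $x$ inherits the excluded cells of $x$. CI~\eqref{ci:cover} passes $P$ back from the slots.

For a secret CI to apply at a slot, the slot needs slots of its own. These are supplied by \eqref{ci:spare} and the following concept $Z$, where $S=\bigsqcap_bS_b$:
\begin{align*}
Z_0&=O[\emptyset]\sqcap\exists r.(S\sqcap R\sqcap\exists r.\top),\\
Z&=\exists r.(S\sqcap\exists r.\top)\sqcap\exists r.(R\sqcap\exists r.\exists r^-.\exists r^-.Z_0).
\end{align*}
Every element of $Z_0$ satisfies $Z$, as one sees by going down the two edges given by $Z_0$ and back again.

A \emph{secret} is a sequence $\sigma=(\sigma_1,\dots,\sigma_{q^2})$ of sets of cells. The corresponding target is
\[
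\T_\sigma=\T_0\cup\Bigl\{O[\sigma_i]\sqcap\bigsqcap_b\slot{b}Z\sqsubseteq P \Bigm| i\in[q^2]\Bigr\}.
\]
All $\T_\sigma$ are \ELIlhs{} TBoxes with the same signature, and they are Datalog programs. They have $O(q^2)$ CIs, size $O(q^3\log q)$, and $O(\log q)$ variables per CI.

A secret $\sigma$ is \emph{complete} if every $U_v$ is contained in some $\sigma_i$. It \emph{avoids} a set $U$ of cells if $U$ is contained in no $\sigma_i$. A \emph{random secret} is obtained by putting every cell into every $\sigma_i$ independently with probability $q^{-1/d}$.

\begin{lemma}\label{lem:random}
For any collection of at most $q^{d-1}+1$ wide sets, a random secret is complete and avoids all of them with probability $1-O(1/q)$.
\end{lemma}
\begin{proof}
We have $U_v\subseteq\sigma_i$ with probability $1/q$. So $\sigma$ fails to be complete with probability at most $q^d(1-1/q)^{q^2}\le q^de^{-q}$. A wide set is contained in some $\sigma_i$ with probability at most $q^2q^{-K/d}\le q^{-d}$.
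\end{proof}

\subsection{Answering Membership Queries}

For a word $v$, let $\gamma_v$ be the CI $O[U_v]\sqcap Z\sqsubseteq P$, and let
\[
\T_*=\T_0\cup\{\gamma_v\mid v\in[q]^d\}.
\]
We show that the oracle can answer membership queries according to $\T_*$, which does not depend on the secret.

\begin{lemma}\label{lem:slots}
In a model of $\T_0$, every $x\in O[U_v]\sqcap Z$ satisfies $\slot{b}Z$ for all boxes $b$.
\end{lemma}
\begin{proof}
If $U_v\subseteq U_b$, then $x\in O[U_b]$, and the conjunct $\exists r.(S\sqcap\exists r.\top)$ of $Z$ makes $x$ its own $b$-slot. Otherwise $(i,v_i)\notin U_b$ for some $i$, and so $x\in D_{b,i}$. As $x\in Z$, there is a path $x\to e\to e'\leftarrow e''\leftarrow x'$ with $e\in R$ and $x'\in Z_0$. By \eqref{ci:spare}, $e\in S_b$. Since $Z_0$ implies $O[U_b]$ and $Z$, the element $x'$ is the required slot.
\end{proof}

\begin{lemma}\label{lem:split}
In a model of $\T_0$, let $x\in\bigsqcap_b\slot{b}Z$ with $x\notin P$ and $|\op(x)|\le K$. Then there are a box $b$, a word $v$, and a $b$-slot $x'$ of $x$ such that $x'\in Z$, $x'\notin P$, and
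\[
\op(x')\subseteq\op(x)\cap U_b\subseteq U_v .
\]
\end{lemma}
\begin{proof}
At most $K$ letters occur in $\op(x)$. By Lemma~\ref{lem:hash}, some $h\circ g$ is injective on them. Let $Y$ be a set of size $K$ that contains their images under $g$. Then $x\in O[U_{g,Y}]$. By \eqref{ci:cover}, there is a box $b=(g,h,z)$ such that no $b$-slot of $x$ satisfies $P$. Take a $b$-slot $x'\in Z$. The first inclusion follows from \eqref{ci:inherit} and $x'\in O[U_b]$. By injectivity, $\op(x)\cap U_b$ has at most one cell at each position, so it is contained in some $U_v$.
\end{proof}

\begin{lemma}\label{lem:MQ}
If $\sigma$ is complete, then $\T_\sigma\models\T_*$. Moreover, for every interpretation $\I$ there are at most $|\Delta^\I|$ wide sets such that $\T_\sigma(\I)=\T_*(\I)$ for every complete $\sigma$ that avoids them.
\end{lemma}
\begin{proof}
If $U_v\subseteq\sigma_i$, then $O[U_v]$ implies $O[\sigma_i]$. So the first claim follows from Lemma~\ref{lem:slots}. It gives $\T_*(\I)\subseteq\T_\sigma(\I)$.

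Take the wide sets of the form $\op(x)$ in $\T_*(\I)$, and let $\sigma$ avoid them. It remains to show that $\T_*(\I)\models\T_\sigma$. Suppose that $x\in O[\sigma_i]\sqcap\bigsqcap_b\slot{b}Z$ and $x\notin P$. Then $\op(x)\subseteq\sigma_i$, so $\op(x)$ is not wide. The slot $x'$ from Lemma~\ref{lem:split} violates $\gamma_v$, which is impossible in a model of $\T_*$.
\end{proof}

\subsection{Answering Equivalence Queries}

Counterexamples must reveal little about the secret. They must also be small regardless of the hypothesis, since the learner could otherwise enlarge its budget by forcing large counterexamples \citep[see][Section~6]{KLOW18}. All our counterexamples have the nine nodes and the $r$-edges
\[
6\leftarrow2\leftarrow0\to3\to7\leftarrow4\leftarrow1\to5\to8 .
\]
For a non-empty set $W$ of words, the interpretation $\I_W$ labels this path as follows:
\begin{itemize}
\item the nodes $1,\dots,8$ satisfy $P$ and all $E_c$;
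\item $0\notin P$ and $\op(0)=U_W$;
\item $R$ holds exactly at $3$ and $5$;
\item $S_b$ holds exactly at $2$ and $5$ if $U_W\subseteq U_b$, and exactly at $2$, $3$ and $5$ otherwise.
\end{itemize}
We write $\I_v$ for $\I_{\{v\}}$ and $\I_v^+$ for $\I_v\cup\{P(0)\}$. These interpretations have size $O(q)$. In $\I_v$ we have $1\in Z_0$ and $0\in Z$, and so $\I_v$ violates $\gamma_v$ at node $0$.

For $g\in G_1$ let $g(v)=(g(v_1),\dots,g(v_d))$. We call $W$ \emph{stable} if for every $g\in G_1$, either $g$ takes more than $K$ values on the letters occurring in $W$, or $g(v)$ is the same for all $v\in W$. Singletons are stable.

\begin{lemma}\label{lem:models}
If $W$ is stable, then $\I_W\models\T_0$, and $\I_W\models\T_\sigma$ for every $\sigma$ that avoids $U_W$. Moreover, $\I_v^+\models\T_\sigma$ for all $v$ and $\sigma$.
\end{lemma}
\begin{proof}
CI \eqref{ci:spare} can fail only at node $3$, whose only predecessor is $0$. If $0\in D_{b,i}$, then $U_b$ contains none of the cells of $U_W$ at position $i$. Hence $U_W\not\subseteq U_b$ and $3\in S_b$.

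All other CIs can fail only at node $0$. For \eqref{ci:inherit}, going two edges forwards and one backwards from $0$ leads to $2$, $3$ or $4$. Node $4$ does not satisfy $S_b$, and the only predecessor of $2$ and $3$ is $0$. So the left-hand side holds at $0$ only if $0\in E_c$.

For \eqref{ci:cover}, suppose that $0\in O[U_{g,Y}]$. Then $g$ takes at most $K$ values on the letters of $W$. By stability, for every $h$ there is a box $b=(g,h,z)$ with $U_W\subseteq U_b$. For this box $3\notin S_b$, so the only $b$-slot of $0$ is $0$ itself. As $0\notin P$, the left-hand side of \eqref{ci:cover} is false at $0$.

If $\sigma$ avoids $U_W$, then $0$ satisfies no $O[\sigma_i]$, and so $\I_W\models\T_\sigma$. Finally, $P$ holds everywhere in $\I_v^+$ and does not occur in \eqref{ci:spare} or \eqref{ci:inherit}.
\end{proof}

\begin{lemma}\label{lem:stable}
Every set of at least $q$ words has a stable subset $W$ such that $U_W$ is wide.
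\end{lemma}
\begin{proof}
As long as stability fails for some $g$, partition the current set according to $g(v)$ and keep a largest class. There are at most $K^d$ classes, and afterwards stability cannot fail for $g$ again. We end with a stable set $W$ of at least $q/K^{d(2K^2+1)}>K^d$ words. A set of at most $K$ cells contains $U_v$ for at most $K^d$ words $v$, so $U_W$ is wide.
\end{proof}

This is the reason for hashing in two steps: stability has to be arranged for only constantly many functions. The next lemma uses the known fact that the edges of an oriented path are preserved by the maximum operation of a suitable order \citep{GWW92}.

\begin{lemma}\label{lem:merge}
Let $\rho$ be any rule. If for every $v\in W$ there is a match $\pi_v$ of $\rho$ in $\I_v$ that sends the head to $P(0)$, then there is such a match in $\I_W$.
\end{lemma}
\begin{proof}
Let $\pi(x)=\max_{v\in W}\pi_v(x)$. It sends the head to $P(0)$. The list of edges
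\[
(0,2),\ (0,3),\ (1,4),\ (1,5),\ (2,6),\ (3,7),\ (4,7),\ (5,8)
\]
is non-decreasing in both components. So for an atom $r(x,y)$ of the body, $(\pi(x),\pi(y))$ is the last of the edges $(\pi_v(x),\pi_v(y))$ in this list.

Now let $A(x)$ be in the body. If $\pi(x)\ne0$, then $\pi(x)\in A$ in some $\I_v$, and nodes other than $0$ keep their labels when passing from $\I_v$ to $\I_W$. If $\pi(x)=0$, then $0\in A$ in all $\I_v$ with $v\in W$, and hence in $\I_W$.
\end{proof}

\begin{lemma}\label{lem:EQ}
Let $\Hy$ be a theory with at most $q^{d-1}$ rules. There are a labelling $\I$ of the nine-node path, a fact $f$, and at most one wide set, such that for every complete $\sigma$ that avoids this set, both $\I$ and $\I\to f$ are counterexamples for $\Hy$ and $\T_\sigma$. If $\Hy$ is a TBox, then $\I\to f$ is a CI.
\end{lemma}
\begin{proof}
In each of the following cases, $\I$ is a model of one of the two theories, $f\notin\I$, and the other theory derives $f$ from $\I$.
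\begin{enumerate}
\item Suppose that $\I_v\models\Hy$ for some $v$. Since $\T_\sigma\models\gamma_v$, we can take $\I=\I_v$ and $f=P(0)$.
\item Suppose that $\I_v^+\not\models\Hy$ for some $v$. By Lemma~\ref{lem:models}, we can take $\I=\I_v^+$ and let $f$ be the image of the head under a violating match.
\item Otherwise, for every $v$ some rule of $\Hy$ has a violating match in $\I_v$. This match is not violating in $\I_v^+$, so it sends the head to $P(0)$. There are $q^d$ words, and so the same rule serves at least $q$ of them. By Lemma~\ref{lem:stable}, these words include a stable set $W$ with $U_W$ wide. By Lemma~\ref{lem:merge}, $\Hy$ derives $P(0)$ from $\I_W$. By Lemma~\ref{lem:models}, $\I_W\models\T_\sigma$ if $\sigma$ avoids $U_W$. We take $\I=\I_W$ and $f=P(0)$.
\end{enumerate}
If $\Hy$ is a TBox, then $f$ is unary in all cases.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
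For every $c$ there is a $\delta>0$ such that no algorithm learns function-free Horn theories, from entailments or from interpretations, with query complexity $O\bigl(2^{\delta k}(|\T|+n)^c\bigr)$. This holds even if the target is known to be an \ELIlhs{} TBox with one role name.
\end{theorem}
\begin{proof}
We may assume that $c$ is a positive integer. Let $d=4c+3$. Run a learning algorithm on the signature of the $\T_\sigma$. Answer its membership queries according to $\T_*$ and its equivalence queries by Lemma~\ref{lem:EQ}. Interrupt the run if it poses a query that takes the cost above $q^{d-1}$.

In both protocols, the answer to a membership query is determined by $\T(\I)$ for an interpretation $\I$ whose number of elements is at most the size of the query. So Lemmas~\ref{lem:MQ} and~\ref{lem:EQ} associate at most $q^{d-1}$ wide sets with the answered queries. By Lemma~\ref{lem:random}, some complete $\sigma$ avoids them. All answers are correct for the target $\T_\sigma$.

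Suppose that the run is not interrupted. Then the algorithm halts with a theory equivalent to $\T_\sigma$. Apply Lemma~\ref{lem:EQ} to $\Hy=\T_\sigma$, which has $O(q^2)$ rules. This gives at most one further wide set. By Lemma~\ref{lem:random}, some complete $\sigma'$ avoids this set and all earlier ones. Then $\T_{\sigma'}\not\equiv\T_\sigma$, but all answers are also correct for $\T_{\sigma'}$. The algorithm thus fails on $\T_{\sigma'}$, a contradiction.

Hence on the target $\T_\sigma$ the cost exceeds $q^{d-1}$ at a time when $n=O(q)$, and so $|\T_\sigma|+n\le q^4$. Choose $\delta>0$, depending only on $d$, such that $\delta\cdot\var(\T_\sigma)\le\log q$. Then
\[
2^{\delta k}(|\T_\sigma|+n)^c\le q^{4c+1}=q^{d-2}.
\]
As $q$ can be arbitrarily large, the theorem follows.
\end{proof}

By the last sentence of Lemma~\ref{lem:EQ}, the proof also covers the protocol in which all queries and counterexamples must be formulated in \ELIlhs. Clauses with an empty head do not help the learner either. No target entails one, and the one-element interpretation with all facts refutes every hypothesis that contains one.

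The signature of $\T_\sigma$ grows with $q$. In the appendix we replace its concept names by the elements of a chain, and obtain the following.

\begin{theorem}\label{thm:fixed}
Datalog programs over a fixed signature of three binary predicates are not polynomial query learnable, neither from entailments nor from interpretations.
\end{theorem}

\section{Hardness for Arbitrary Hypotheses}\label{sec:crypto}

Theorem~\ref{thm:lower} concerns hypotheses that are Horn theories over the signature of the target. One might hope to avoid it by using auxiliary predicates, by leaving Horn logic, or by settling for approximate learning. We show that, under a standard cryptographic assumption, none of this leads to a polynomial time algorithm.

We use prediction with membership queries \citep{AKh95}. A \emph{predictor} is a randomised algorithm that is given the signature and a bound $s$ on the sizes of the target and of the examples. It may draw CIs from an unknown distribution, labelled according to whether the target entails them, and it may pose membership queries with arbitrary rules or interpretations. It then receives one more CI from the distribution and, without further queries, must output its label with probability at least $3/4$. A polynomial time exact or PAC learning algorithm yields a predictor running in time polynomial in $s$, provided that its hypotheses can be evaluated in polynomial time \citep{Ang88}.

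A family of \emph{pseudorandom functions in $\mathrm{NC}^1$} is a sequence of distributions on functions $\{0,1\}^m\to\{0,1\}$, each computed by a Boolean formula of depth $O(\log m)$, such that no randomised polynomial time algorithm with oracle access distinguishes them from uniformly random functions with non-negligible advantage. Such families exist if factoring Blum integers is hard, and also under the decisional Diffie--Hellman assumption \citep{NR04}.

We keep the notation of Section~\ref{sec:lower}. A \emph{formula} $\psi$ is built with binary $\wedge$ and $\vee$ from tests `$v_i\in Y$', where $Y\subseteq[q]$. It assigns a value $\psi(v)\in\{0,1\}$ to each word. Using new role names $o,s_0,s_1$, we define
\begin{gather*}
C_{v_i\in Y}=\bigsqcap_{y\notin Y}E_{(i,y)},\qquad
C_{\psi_0\wedge\psi_1}=C_{\psi_0}\sqcap C_{\psi_1},\qquad
C_{\psi_0\vee\psi_1}=\exists o.(\exists s_0.C_{\psi_0}\sqcap\exists s_1.C_{\psi_1}),\\
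Q_0=\top,\qquad
Q_{\ell+1}=\exists o.\bigl(\exists s_0.Q_\ell\sqcap\exists s_1.(Q_\ell\sqcap O[\emptyset])\bigr)\sqcap
\exists o.\bigl(\exists s_0.(Q_\ell\sqcap O[\emptyset])\sqcap\exists s_1.Q_\ell\bigr).
\end{gather*}
This is a familiar way of simulating disjunction: $Q_{\ell+1}$ offers two options, and each makes one disjunct trivially true. Fix a depth bound $t$. From now on, both $Z_0$ and $Z$ have $Q_t$ as an additional conjunct, and $\gamma_v$ refers to the new $Z$. Since $Z_0$ still implies $Z$, Lemmas~\ref{lem:slots} and~\ref{lem:split} hold with the same proofs.

We also use new concept names $X_b$, read as `no word in box $b$ remains possible'. Let $\T_1$ extend $\T_0$ by the following CIs, for all $b$, $c$, $i$ and $e\in\{0,1\}$:
\begin{align}
\exists s_e^-.\exists o^-.E_c&\sqsubseteq E_c,\label{ci:down}\\
D_{b,i}\sqsubseteq X_b,\qquad \exists o.(\exists s_0.X_b\sqcap\exists s_1.X_b)&\sqsubseteq X_b,\label{ci:up}\\
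O[U_b]\sqcap\exists r.\exists r.\exists r^-.(S_b\sqcap\exists r^-.X_b)&\sqsubseteq P,\label{ci:kill}\\
\textstyle\bigsqcap_{y\in[q]}E_{(i,y)}&\sqsubseteq P.\label{ci:void}
\end{align}
For a secret $\sigma$, a formula $\varphi$ of depth at most $t$, and a function $F:[q]^d\to\{0,1\}$, let
\begin{align*}
\T_{\sigma,\varphi}&=\T_1\cup\Bigl\{C_\varphi\sqcap O[\sigma_i]\sqcap\bigsqcap_b\slot{b}Z\sqsubseteq P\Bigm| i\in[q^2]\Bigr\},\\
\T_F&=\T_1\cup\{\gamma_v\mid F(v)=1\}.
\end{align*}
The former are the targets, and the latter take the place of $\T_*$.

\begin{lemma}\label{lem:formula}
Let $x$ be an element of a model of $\T_1$, $v$ a word, and $\psi$ a formula of depth at most $\ell$.
\begin{enumerate}
\item Let $x\in Q_\ell$. If $\op(x)=\emptyset$, or if $\op(x)\subseteq U_v$ and $\psi(v)=1$, then $x\in C_\psi$.
\item If $x\in C_\psi$, $\op(x)\cap U_b\subseteq U_v$ and $\psi(v)=0$, then $x\in X_b$.
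\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are by induction on $\psi$, and the case of conjunction is immediate. By \eqref{ci:down}, $\op(x')\subseteq\op(x)$ for every $s_e$-successor $x'$ of an $o$-successor of $x$.

In Point~1, tests are immediate too. For $\psi_0\vee\psi_1$, choose $e$ with $\psi_e(v)=1$, or any $e$ if $\op(x)=\emptyset$. Some $o$-successor of $x$ has an $s_e$-successor in $Q_{\ell-1}$ and an $s_{1-e}$-successor in $Q_{\ell-1}\sqcap O[\emptyset]$. The induction hypothesis applies to both.

In Point~2, if $\psi$ is a false test at position $i$, then $(i,v_i)\notin\op(x)$. So $x\in D_{b,i}$, and $x\in X_b$ by \eqref{ci:up}. If $\psi$ is a disjunction, then both disjuncts are false. The elements witnessing $C_{\psi_0}$ and $C_{\psi_1}$ satisfy $X_b$ by induction, and again $x\in X_b$ by \eqref{ci:up}.
\end{proof}

\begin{lemma}\label{lem:simulate}
Let $\varphi$ be a formula of depth at most $t$.
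\begin{enumerate}
\item If $\sigma$ is complete, then $\T_{\sigma,\varphi}\models\gamma_v$ if, and only if, $\varphi(v)=1$.
\item For every $\I$ there are at most $|\Delta^\I|$ wide sets such that $\T_{\sigma,\varphi}(\I)=\T_\varphi(\I)$ for every complete $\sigma$ that avoids them.
\item For every $F$, one can compute $\T_F(\I)$ in time polynomial in the sizes of $\I$, $\T_1$ and $Z$, with at most $|\Delta^\I|$ evaluations of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Point~1, the `if' direction follows from Lemma~\ref{lem:slots} and Lemma~\ref{lem:formula}(1). Now let $\varphi(v)=0$. Extend $\I_v$ by nodes $9,10,11$ and the edges
\[
o:\ (0,9),(0,10),(1,11);\qquad s_0:\ (9,0),(10,1),(11,1);\qquad s_1:\ (9,1),(10,0),(11,1).
\]
All nodes other than $0$ satisfy $P$, all $E_c$ and all $X_b$. Node $0$ satisfies $X_b$ if, and only if, $U_v\not\subseteq U_b$. Nodes $0$ and $1$ satisfy every $Q_\ell$, so $\gamma_v$ is violated at $0$.

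The CIs of $\T_0$ hold as in Lemma~\ref{lem:models}, and all other CIs can fail only at $0$. The path in \eqref{ci:down} leads from $0$ back to $0$. If $0\in D_{b,i}$, then $U_v\not\subseteq U_b$. Each $o$-successor of $0$ has $0$ as its only $s_e$-successor for one $e$. So \eqref{ci:down} and \eqref{ci:up} hold. The path in \eqref{ci:kill} also leads back to $0$, and $0$ does not satisfy both $O[U_b]$ and $X_b$. The left-hand side of \eqref{ci:void} is false at $0$. Finally, by induction and the observation about $o$-successors, $0\in C_\psi$ implies $\psi(v)=1$. Hence $0\notin C_\varphi$, and we have a model of $\T_{\sigma,\varphi}$.

For Point~2, we have $\T_{\sigma,\varphi}\models\T_\varphi$ by Point~1. Take the wide sets of the form $\op(x)$ in $\T_\varphi(\I)$, and suppose that a CI of $\T_{\sigma,\varphi}\setminus\T_1$ fails at an element $x$ of this interpretation. Then $x\in C_\varphi$, and $\op(x)$ is not wide. Let $b$, $v$ and $x'\notin P$ be given by Lemma~\ref{lem:split}. If $\varphi(v)=1$, then $x'$ violates $\gamma_v\in\T_\varphi$. If $\varphi(v)=0$, then $x\in X_b$ by Lemma~\ref{lem:formula}(2), and $x'$ violates \eqref{ci:kill}. Both are impossible, so $\T_\varphi(\I)\models\T_{\sigma,\varphi}$.

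For Point~3, alternate between closing under $\T_1$ and applying the $\gamma_v$. In a model of \eqref{ci:void}, an element $x\notin P$ has an open cell at every position. So $\gamma_v$ can be violated at $x$ only if $\op(x)=U_v$, which determines $v$. If $\op(x)$ shrinks later, then \eqref{ci:void} derives $P(x)$. Thus each element requires at most one value of $F$.
\end{proof}

\begin{theorem}\label{thm:crypto}
If there are pseudorandom functions in $\mathrm{NC}^1$, then there is no polynomial time predictor for \ELIlhs{} TBoxes.
\end{theorem}
\begin{proof}
Let $q$ be a large power of two. Encode a word by $q$ bits, by writing its letters in binary and padding with zeros. Every bit of the code, and its negation, is a test. So a pseudorandom function on $q$ bits, restricted to codes of words, is given by a formula $\varphi$ of depth at most $t=\lceil c_0\log q\rceil$, where $c_0$ does not depend on $d$. The concepts $Q_t$ and $C_\varphi$ have size $O(4^tq)$. Hence, for large $q$, all $\T_{\sigma,\varphi}$ and $\gamma_v$ have size at most $s=q^{c_1}$, where $c_1$ does not depend on $d$ either. Suppose that a predictor runs in time $q^c$ for this $s$, and choose $d\geq\max\{4,c+1\}$.

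We describe a distinguisher. Its oracle induces a function $F$ on words. It first finds $G_1$ and $G_2$ by repeated sampling and checking, which succeeds with probability $1-o(1)$ in polynomial time since $K$ is constant. It then simulates the predictor for at most $q^c$ steps. As examples it supplies $\gamma_v$ with label $F(v)$, for uniformly random $v$. It answers membership queries according to $\T_F$, using Lemma~\ref{lem:simulate}(3). It accepts if the prediction for the final example $\gamma_v$ equals $F(v)$.

Before the final example, $F$ is evaluated on at most $q^c$ of the $q^d$ words. So if $F$ is uniformly random, the distinguisher accepts with probability at most $1/2+o(1)$.

Now let $F=\varphi$ come from the pseudorandom family, and fix all random choices of the distinguisher. Lemma~\ref{lem:simulate}(2) associates at most $q^c$ wide sets with the membership queries. By Lemma~\ref{lem:random}, an independent random secret $\sigma$ is complete and avoids them with probability $1-O(1/q)$. In this event, by Lemma~\ref{lem:simulate}, all answers and all labels, including the final one, are those of the target $\T_{\sigma,\varphi}$. The predictor succeeds with probability at least $3/4$ for every target. So the distinguisher accepts with probability at least $3/4-o(1)$, contradicting pseudorandomness.
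\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Exact Learning of First-Order Horn Theories.}
The closest earlier work is that of \citet{Kha99} and \citet{AK02}. Their algorithms combine examples by \emph{pairings}, which are small parts of a product. Aligned products are a coarser variant of this idea, and shrinking counterexamples by deleting elements is also due to Khardon. Earlier lower bounds for learning with both kinds of queries come from the VC dimension and are polynomial in the size of the target \citep{Kha99,AK06a}. \citet{AK06b} show that pairing-based algorithms can make exponentially many queries, and prove a lower bound for membership queries alone. Theorem~\ref{thm:lower} applies to all algorithms that use both kinds of queries. Polynomial algorithms are known under acyclicity conditions \citep{Ari97,RT98} and for GAV schema mappings \citep{CDK13}. In the latter, head predicates never occur in bodies, whereas our targets depend on recursion. \citet{Coh95} proves cryptographic hardness for classes of recursive programs when learning from random examples alone.

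\paragraph{Exact Learning in Description Logics.}
\citet{KLOW18} learn \ELlhs{} TBoxes in polynomial time and show that $\mathcal{EL}$ TBoxes are not polynomial query learnable. \citet{KOW16} obtain corresponding results for queries about data. \citet{FJL21} show that $\mathcal{EL}$ concepts are not polynomial query learnable under a known $\mathcal{ELI}$ ontology. These lower bounds use existential restrictions on the right-hand side of inclusions, which create elements that the learner cannot inspect. This device is not available for function-free Horn rules. We follow \citet{KLOW18} in treating the two kinds of queries in separate lemmas and in controlling the size of counterexamples.

\paragraph{General Techniques.}
Polynomial query learnability is characterised by the existence of small certificates \citep{Heg95,HPRW96}; certificates for propositional Horn theories are constructed by \citet{AFKS06}. Our least bases are analogues of the saturated propositional bases studied by \citet{AB11}. The use of a random monotone DNF to defeat equivalence queries follows the approximate fingerprints of \citet{Ang90}. The idea of designing targets for which membership queries are uninformative appears in \citet{AKh95}, where it is realised with digital signatures. In Section~\ref{sec:lower} it is realised unconditionally, by recursion.

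\section{Conclusion}

For predicates of bounded arity, the query complexity of learning function-free Horn theories depends on the number of variables as $2^{\Theta(k)}$. In particular, the polynomial learnability of propositional Horn theories does not extend to first-order logic, even for a fixed signature. The boundary is crossed as soon as inverse roles are added to \ELlhs, and under a cryptographic assumption this remains so for every efficiently evaluable hypothesis language.

Several questions remain. Is the query complexity over a fixed signature exponential in a power of $|\T|$? Can the query bound of Theorem~\ref{thm:upper} be achieved with running time $k^{O(k)}$ times a polynomial? Finally, our targets rely on the pattern $\exists r.\exists r^-$, which lets an element be its own slot. It would be interesting to know whether \ELIlhs{} TBoxes that are symmetry-free in the sense of \citet{FJL21} can be learned in polynomial time.

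\appendix

\section{Proofs for Section~\ref{sec:lower}}

\noindent\textbf{Theorem~\ref{thm:fixed}.}
\emph{Datalog programs over a fixed signature of three binary predicates are not polynomial query learnable, neither from entailments nor from interpretations.}

\begin{proof}
We use the TBoxes of Section~\ref{sec:lower}. Let $A_1,\dots,A_m$ be their concept names, where $A_1=P$ and $m=O(q)$. The new signature is $\{r,\nxt,\has\}$. Let $\chain(\bar y)$ be the conjunction of $\nxt(y_i,y_{i+1})$ for $i<m$. A \emph{chain} is an $m$-tuple of elements that satisfies it.

For a TBox $\T$, the program $\T^\circ$ is obtained as follows. In every rule, replace each atom $A_i(x)$ by $\has(x,y_i)$ and add $\chain(\bar y)$ to the body, where $\bar y$ is fresh. Then add the rules
\begin{equation}\label{eq:sync}
\chain(\bar y)\wedge\chain(\bar y')\wedge\has(x,y_i)\to\has(x,y_i')\qquad(i\in[m]).
\end{equation}
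The programs $\T_\sigma^\circ$ have $O(q^2)$ rules and size $O(q^3\log q)$. We show that Lemmas~\ref{lem:MQ} and~\ref{lem:EQ} carry over to them, with counterexamples of size $O(q)$. The proof of Theorem~\ref{thm:lower} then forces cost above $q^{d-1}$ while $|\T_\sigma^\circ|+n\le q^4$. As $d$ is arbitrary, the theorem follows.

\medskip\noindent\emph{Membership queries.}
If $\J$ satisfies \eqref{eq:sync} and has a chain $\bar e$, let $\J^\downarrow$ have the same domain and $r$-edges, with $x\in A_i$ if, and only if, $\has(x,e_i)\in\J$. By \eqref{eq:sync}, this does not depend on the chain. A model $\J$ of \eqref{eq:sync} is a model of $\T^\circ$ if, and only if, it has no chain or $\J^\downarrow\models\T$. In particular, $\T_\sigma^\circ\models\T_*^\circ$ for complete $\sigma$.

Given $\I$, let $\J=\T_*^\circ(\I)$. If $\J$ has no chain, then $\J\models\T_\sigma^\circ$. Otherwise $\J^\downarrow\models\T_*$. By Lemma~\ref{lem:MQ}, there are at most $|\Delta^\I|$ wide sets such that $\J^\downarrow\models\T_\sigma$ for every complete $\sigma$ that avoids them. In both cases $\T_\sigma^\circ(\I)=\J$.

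\medskip\noindent\emph{Equivalence queries.}
For a labelling $\I$ of the nine-node path, let $\I^\circ$ consist of its nodes and $r$-edges, two directed $\nxt$-paths $e_1,\dots,e_m$ and $e'_1,\dots,e'_{m-1}$, the facts $\has(x,e_i)$ for $A_i(x)\in\I$, and the facts $\has(x,e_i')$ for all nine nodes $x$ and all $i$. The only chain is $\bar e$, and $(\I^\circ)^\downarrow$ is $\I$ together with isolated elements. No left-hand side in $\T_\sigma$ holds at an isolated element. So $\I^\circ\models\T_\sigma^\circ$ if, and only if, $\I\models\T_\sigma$. Moreover, $(\I_v^+)^\circ=\I_v^\circ\cup\{\has(0,e_1)\}$. The proof of Lemma~\ref{lem:EQ} therefore applies, with $\has(0,e_1)$ in place of $P(0)$, once we have the analogue of Lemma~\ref{lem:merge}.

So let $\pi_v$, $v\in W$, be matches of a rule in $\I_v^\circ$ that send its head $\has(x_0,y_0)$ to $\has(0,e_1)$. We define a match $\pi$ in $\I_W^\circ$ that does the same. A variable that occurs in an $r$-atom or as the first argument of $\has$ is sent to one of the nine nodes by every $\pi_v$. On these variables let $\pi$ be the maximum, as before. All other variables are sent into the two $\nxt$-paths by every $\pi_v$. Partition them into the connected components of the $\nxt$-atoms of the body.

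Each $\pi_v$ maps a component onto an interval of one of the paths, and is determined on the component by its value at one variable. If all $\pi_v$ agree on the component, let $\pi$ agree with them. This is the case for the component of $y_0$. Otherwise, some $\pi_v$ maps it onto an interval of at most $m-1$ elements, because two matches into the long path differ by a shift, and the shift is zero if both are onto. In this case let $\pi$ be that map, with its interval moved into the short path.

The map $\pi$ preserves all $r$-atoms and $\nxt$-atoms. An atom $\has(x,y)$ of the body is preserved if $\pi(y)$ lies in the short path. If $\pi(y)=e_i$, then $\pi_v(y)=e_i$ for all $v\in W$. Hence $\pi_v(x)\in A_i$ in every $\I_v$, and $\pi(x)\in A_i$ in $\I_W$ as in Lemma~\ref{lem:merge}. So this atom is preserved as well.
\end{proof}

\end{document}
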